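# ON THE NUMBER OF POD BASIS UPDATES IN NONLINEAR OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control by proper orthogonal decomposition (POD) alternates between solving a reduced problem and updating its basis from simulations of the full system. We bound the number of updates for unconstrained tracking problems of two-dimensional Navier–Stokes type, with finitely many actuators and data that are piecewise analytic in time. If earlier modes are retained, then from every initial basis the gradient falls below $\varepsilon$ after polylogarithmically many updates, which add polylogarithmically many modes. This holds for state and adjoint snapshots. It also holds for state snapshots alone if, as in optimality system POD, a small gradient step is inserted. If the stationary points are isolated and the POD tolerance is slowly tightened, the first variant needs only $O(\log^{4/5}(1/\varepsilon))$ updates. No convexity, second-order condition or trust region is required. By contrast, unpreconditioned gradient and Krylov methods need at least of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ steps for a linear problem in the same class.

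**Mathematics Subject Classification.** 35Q30, 49M41, 65K10, 65M60.

*Keywords and phrases.* Optimal control, proper orthogonal decomposition, basis update, Navier–Stokes equations, complexity.

## 1. INTRODUCTION

We are concerned with the cost of solving optimal control problems

$$
\min J(y,u)\quad\text{s.t.}\quad
\begin{cases}
y_t+\mathcal Ay+Q(y,y)=f+\mathcal Bu&\text{in }(0,T],\\
y(0)=y_0
\end{cases}
\tag{P}
$$

by model reduction. Here $J$ is a tracking functional, $\mathcal A$ is a coercive selfadjoint operator, $Q$ is a convection term and $u$ takes values in $\mathbb R^m$. The cost $\hat J(u)=J(y(u),u)$ is in general not convex.

A POD model is a Galerkin projection onto the dominant modes of a computed trajectory. The trajectory which matters is the optimal one, and it is unknown. The basis is therefore updated during the optimization [1, 3, 8, 15]. Kunisch and Volkwein [13] built the dependence of the basis on the control into the problem itself, calling the result optimality system POD (OS-POD). Their splitting algorithm solves the reduced problem, takes a gradient step with the help of a full state and a full adjoint equation, and recomputes the basis. In their experiments four or five updates sufficed, and the method was faster than an SQP method with Krylov solver for the full problem. They left its convergence open.

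An update requires at least as many full solves as an evaluation of $\nabla\hat J$. Convergence alone therefore does not justify model reduction. One needs to know that the models stay small, and that fewer updates are required than a direct method would require gradients. We prove estimates of this kind for iterations which retain their old modes. Let $L=\log(1/\varepsilon)$, and let the force and the target be piecewise analytic in time.

- From any initial basis, $\|\nabla\hat J\|\le\varepsilon$ is reached with a number of updates and of added modes that is polynomial in $L$ (Theorem 2.3). One may use state and adjoint snapshots, or state snapshots together with a small gradient step.
- Suppose that the stationary points are isolated, though possibly degenerate. With state and adjoint snapshots and a slowly decreasing POD tolerance, $O(L^{4/5})$ updates and $O(L^{14/5})$ added modes suffice (Theorem 2.4). The best of the first $n$ gradients is thus $O(\exp(-cn^{5/4}))$.
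- Methods whose iterates lie in the span of the previous gradients cannot improve on $\exp(-Cn\log n)$, even for a linear state equation (Proposition 3.1).

The upper bounds are global, and they do not depend on which stationary point of the reduced problem is selected, as long as its cost does not exceed that of the zero control. Recall that at a degenerate minimum, such as that of $x^4$, even Newton's method needs of order $L$ steps.

The variant with state snapshots follows the pattern of [13], but it retains modes and uses the gradient of $\hat J$ in place of the OS-POD gradient. We make no claim about the original scheme with fixed rank. All differential equations are solved exactly, the constants depend on the problem, and the work for the reduced problems is measured only through their dimension.

We turn to related work. A priori estimates for linear-quadratic problems with snapshots taken at the optimal control are given in [9], and a posteriori estimates in [19]. Convergence of OS-POD solutions for growing rank is studied in [12]. The closest result known to us is that of Kartmann and Volkwein [11, Theorem 14]. They prove convergence of adaptive POD, without a rate, for linear-quadratic problems and untruncated snapshot spaces. The trust region method [3] relies on a condition on the gradient error of the model. Superlinear convergence of subspace iterations is known in eigenvalue optimization, for finitely many parameters and nondegenerate optimizers [10]. We know of no earlier polylogarithmic bound on the number of POD updates for a nonlinear problem.

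Several of our tools have precedents. Determinants are used in the analysis of greedy algorithms [7], and the exchange step in Proposition 2.2 is the one used for barycentric spanners [4]. The finite dimensional reduction near a stationary point is that of Lyapunov and Schmidt, as employed in [16]. Time analyticity is obtained by a variant of the parameter trick [2]. The first step in the proof of Lemma A.1 adapts a standard finite element argument [18].

Section 2 specifies the problem and the algorithm, establishes two counting principles and states the theorems. Section 3 gives the lower bound. The theorems are proved in the Appendix.

## 2. BASIS UPDATES AND COMPLEXITY ESTIMATES

We consider the state equation in (P) in the following setting.

- $V\subset H$ are real separable Hilbert spaces with dense and compact embedding. Their norms are $\|\cdot\|$ and $|\cdot|$, and $[v]=(|v|\,\|v\|)^{1/2}$.
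- $\mathcal A$ is the selfadjoint operator in $H$ defined by a symmetric, bounded and coercive form on $V$. This form is taken as the inner product $\langle\cdot,\cdot\rangle_V$.
- $Q:V\times V\to V^*$ is bilinear and symmetric. We set $q(v_1,v_2,v_3)=\langle Q(v_1,v_2),v_3\rangle$ and define $Q^*$ by $\langle Q^*(y,p),v\rangle=q(y,v,p)$.
- $\mathcal Bu=\sum_{i=1}^m u_ib_i$ with $b_i\in H$, and $u\in U=L^2(0,T;\mathbb R^m)$.
- $y_0\in V$ and $f,z\in L^2(H)$. Here $L^2(H)$ stands for $L^2(0,T;H)$, and similarly for other spaces.

The cost is

$$
J(y,u)=\frac\beta2\int_0^T|y-z|^2\,dt+\frac12\int_0^Tu^{\top}\mathbf Ru\,dt,
$$

with $\beta>0$ and $\mathbf R$ symmetric positive definite. We assume

$$
q(v,v,v)=0,\qquad |q(v_1,v_2,v_3)|\le C[v_1][v_2]\|v_3\|,
\tag{H1}
$$

$$
\begin{cases}
|q(v_1,v_2,v_3)|\le C|\mathcal Av_i|\,\|v_j\|\,|v_k|\quad\text{whenever }\{i,j,k\}=\{1,2,3\},\\
|Q(v,v)|\le C|v|^{1/2}\|v\|\,|\mathcal Av|^{1/2},
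\end{cases}
\tag{H2}
$$

$$
\begin{cases}
\text{there are }0=T_0<\dots<T_r=T\text{ such that on each }(T_{i-1},T_i)\text{ the $H$-valued}\\
\text{functions }f,z\text{ extend holomorphically to a neighborhood of }[T_{i-1},T_i].
\end{cases}
\tag{H3}
$$

Conditions (H1) and (H2) hold for the symmetrized convection term of the two-dimensional Navier–Stokes equations at any positive viscosity, on a smooth bounded domain or for periodic fields of mean zero. Indeed, antisymmetry of the convection form allows one to keep the derivative off the factor measured in $H$. The inequalities of Ladyzhenskaya and Agmon then apply; see [17]. The Burgers equation with Dirichlet conditions is another example. Condition (H3) permits jumps in time and asks for no spatial smoothness.

Let $\mathcal Y=L^2(D(\mathcal A))\cap H^1(H)$. This space embeds continuously into $C(V)$ and compactly into $L^2(V)$. Testing with $y$ and $\mathcal Ay$ gives, in the usual way, a unique state $y(u)\in\mathcal Y$, bounded on bounded sets of controls. The adjoint $p(u)$ solves

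$$
-p_t+\mathcal Ap+2Q^*(y,p)=\beta(y-z),\qquad p(T)=0,
\tag{2.1}
$$

and

$$
\nabla\hat J(u)=\mathbf Ru+\mathcal B^*p(u).
\tag{2.2}
$$

By (H2) we have $|Q(y,v)|+|Q^*(y,v)|\le C|\mathcal Ay|\,\|v\|$. Hence $Q$ and $Q^*$ are bounded from $\mathcal Y^2$ to $L^2(H)$. By Gronwall's lemma, the linearized and the adjoint equation define isomorphisms $\mathcal Y\to L^2(H)\times V$, with inverses bounded in terms of $\|y\|_{\mathcal Y}$. The implicit function theorem shows that

$$
Y:U\to\mathcal Y^2,\qquad Y(u)=(y(u),p(u)),
$$

is real analytic, and that $Y$, $Y'$ and $Y''$ are bounded on bounded sets.

For a finite dimensional space $W\subset V$, let $y_W(u)$ be the Galerkin solution in $W$ whose initial value is the $H$-orthogonal projection of $y_0$. Put $\hat J_W(u)=J(y_W(u),u)$. Then $\nabla\hat J_W(u)=\mathbf Ru+\mathcal B^*p_W$, where $p_W$ is the Galerkin solution of (2.1) with $y$ replaced by $y_W$. By (H1), for bounded $u$ the states $y_W(u)$ are bounded in

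$$
\mathcal E=C(H)\cap L^2(V)
$$

independently of $W$. We can therefore fix $\rho>0$, independent of $W$, such that each of the inequalities $\hat J_W(u)\le\hat J_W(0)$ and $\hat J(u)\le\hat J(0)$ implies $\|u\|_U\le\rho$.

Snapshots are pairs of trajectories $S\in\mathcal X=L^2(V)^2$. With the $V$-orthogonal projection $P_W$ onto $W$ we write

$$
d(S,W)=\|S-P_WS\|_{\mathcal X}.
$$

The POD modes of $(s_1,s_2)\in\mathcal X$ are the eigenvectors of

$$
\mathcal R\psi=\sum_{i=1}^2\int_0^T\langle s_i,\psi\rangle_V\,s_i\,dt
$$

with positive eigenvalues, in decreasing order. The first $k$ modes minimize $d((s_1,s_2),E)$ over all spaces $E$ of dimension at most $k$.

*Algorithm*

1. Choose a finite dimensional space $W_0\subset V$ and set $n=0$.
2. Solve the reduced problem for a control $u_n$ with
$$
\hat J_{W_n}(u_n)\le\hat J_{W_n}(0),\qquad
\|\nabla\hat J_{W_n}(u_n)\|_U\le\tfrac12\|\nabla\hat J(u_n)\|_U.
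\tag{2.3}
$$
3. Compute $y(u_n)$, $p(u_n)$ and $g_n=\nabla\hat J(u_n)$.
4. Form the snapshots
$$
S_n=\big(y(u_n),\,p(u_n)\big)\qquad\text{(variant A)},
$$
or, with a fixed step size $\tau>0$,
$$
S_n=\Big(y(u_n),\ \frac{y(u_n-\tau g_n)-y(u_n)}{\tau\|g_n\|_U}\Big)\qquad\text{(variant B)}.
$$
The quotient is read as zero if $g_n=0$. Put $d_n=d(S_n,W_n)$.
5. Obtain $W_{n+1}$ by appending to $W_n$ the smallest number of leading POD modes of $S_n-P_{W_n}S_n$ for which $d(S_n,W_{n+1})\le\theta_nd_n$.
6. Increase $n$ by one and return to step 2.

Every stationary point of $\hat J_{W_n}$ with cost at most $\hat J_{W_n}(0)$ satisfies (2.3), and a global minimizer is one such point. If the iteration is stopped as soon as $\|g_n\|_U\le\varepsilon$, a reduced gradient of norm at most $\varepsilon/2$ is accurate enough. Step 5 is the usual energy criterion with relative tolerance $\theta_n$.

Variant B uses no adjoint snapshots, and its gradient step cannot be omitted. Without it, for $y_0=0$, $f=0$ and $W_0=\{0\}$, the iteration can remain at $u=0$ whatever the target.

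The following two propositions limit how often new snapshots can lie far from the current space. In both, $W_1\subset\dots\subset W_{N+1}$ and $E$ are arbitrary finite dimensional subspaces of $V$, and $k=\dim E$. Because the spaces are nested, the propositions can be applied to any finite subset of the steps of the algorithm.

**Proposition 2.1.** *Let $Z_1,\dots,Z_N\in\mathcal X$ satisfy*

$$
\|Z_j\|_{\mathcal X}\le K,\qquad d(Z_j,E)\le\eta,\qquad d(Z_j,W_j)\ge1,\qquad d(Z_j,W_{j+1})\le\theta,
$$

*where $K\ge1$, $\eta>0$, $\theta\ge0$ and $\lambda:=(\theta+2\eta)/(1-\eta)\in(0,1)$. Then*

$$
N\le k\,\frac{\log(2K/\eta)}{\log(1/\lambda)}.
$$

*Proof.* On $E$ consider the positive definite quadratic forms

$$
\mathfrak t_j(x)=(\eta/K)^2\|x\|^2+\|x-P_{W_j}x\|^2 .
$$

They decrease with $j$. Insert the two components of $P_EZ_j$, add, and integrate in time. For $\mathfrak t_j$ the result is at least $(1-\eta)^2$. For $\mathfrak t_{j+1}$ it is at most $\eta^2+(\theta+\eta)^2\le(\theta+2\eta)^2$. Hence some nonzero $x\in E$ satisfies $\mathfrak t_{j+1}(x)\le\lambda^2\mathfrak t_j(x)$.

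Thus the eigenvalues of $\mathfrak t_{j+1}$ relative to $\mathfrak t_j$ are at most $1$, and one of them is at most $\lambda^2$. It follows that

$$
\lambda^{2N}\ge\frac{\det\mathfrak t_{N+1}}{\det\mathfrak t_1}\ge(1+K^2/\eta^2)^{-k}\ge(2K/\eta)^{-2k}.\qquad\square
$$

In the next proposition only a part of each snapshot has to be close to $E$. The other part may be very large and of high rank, provided that it varies in a low dimensional space of *trajectories*.

**Proposition 2.2.** *Let $\mathcal F\subset\mathcal X$ be a subspace of dimension $D\ge1$, let $M\ge1$ and $0<\delta\le(24D)^{-6}$. Suppose that $Z_j=F_j+G_j$, $1\le j\le N$, where*

$$
F_j\in\mathcal F,\qquad\|F_j\|_{\mathcal X}\le M,\qquad\|G_j\|_{\mathcal X}\le1/\delta,\qquad d(G_j,E)\le\delta,
$$

*and that $d(Z_j,W_j)\ge1$ and $d(Z_j,W_{j+1})\le\delta$. Then*

$$
N\le9k+2D\Big(1+\frac{\log M}{\log(1/\delta)}\Big).
$$

*Proof.* We maintain a basis $x_1,\dots,x_D$ of $\mathcal F$, which initially consists of orthogonal vectors of length $\delta$. At step $j$ write $F_j=\sum_ic_ix_i$. If some $|c_i|$ exceeds $\delta^{-1/2}$, replace one such $x_i$ by $F_j$. This multiplies the volume spanned by the basis by more than $\delta^{-1/2}$. The volume starts at $\delta^D$ and never exceeds $M^D$. Hence there are at most $2D\log(M/\delta)/\log(1/\delta)$ exchanges.

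Consider a step $j$ without exchange. Let $I$ be the set of indices $i$ for which $x_i$ has already been replaced, say $x_i=F_{l(i)}$ with $l(i)<j$. Put

$$
X_j=Z_j-\sum_{i\in I}c_iZ_{l(i)}
=G_j-\sum_{i\in I}c_iG_{l(i)}+\sum_{i\notin I}c_ix_i .
$$

Since $d(Z_l,W_j)\le\delta$ for $l<j$, the first expression gives

$$
d(X_j,W_j)\ge1-D\sqrt\delta\ge\tfrac12,\qquad d(X_j,W_{j+1})\le2D\sqrt\delta.
$$

The second gives $d(X_j,E)\le2D\sqrt\delta$ and $\|X_j\|_{\mathcal X}\le2D\delta^{-3/2}$.

Apply Proposition 2.1 to the elements $2X_j$, with $\eta=\theta=4D\sqrt\delta$ and $K=4D\delta^{-3/2}$. Here $2K/\eta\le\delta^{-3}$ and $\lambda\le24D\sqrt\delta\le\delta^{1/3}$. There are therefore at most $9k$ steps without exchange. $\square$

We now state the main results. Throughout, $L=\log(1/\varepsilon)\ge1$. The constants depend on the data of (P), but not on $\varepsilon$, on $W_0$ or on the choices made in step 2.

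**Theorem 2.3.** *Assume (H1)–(H3) and let $\theta_n=1/2$. There are $\tau_0,C,\kappa>0$ such that the following holds for variant A, and for variant B with $0<\tau\le\tau_0$. At most $CL^\kappa$ indices $n$ satisfy $\|g_n\|_U>\varepsilon$, and these steps together append at most $CL^\kappa$ modes.*

**Theorem 2.4.** *Assume (H1)–(H3), and suppose that every stationary point of $\hat J$ with norm at most $\rho$ is isolated. Use variant A with*

$$
\theta_n=\tfrac12\exp\Big(-\sqrt{\max\{0,\log(1/d_n)\}}\Big),
\tag{2.4}
$$

*no mode being added if $d_n=0$. Then at most $CL^{4/5}$ indices $n$ satisfy $\|g_n\|_U>\varepsilon$, and each of these steps appends at most $CL^2$ modes. In particular, an iterate with $\|g_n\|_U\le\varepsilon$ occurs with*

$$
n\le CL^{4/5},\qquad\dim W_n\le\dim W_0+CL^{14/5},
$$

*and $\min_{j\le n}\|g_j\|_U\le C\exp(-cn^{5/4})$ for all $n$, with some $c>0$.*

The Hessian at the stationary points may be singular or indefinite. A small change to the algorithm yields global optimality.

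**Corollary 2.5.** *In the situation of Theorem 2.4, let each $u_n$ be a global minimizer of $\hat J_{W_n}$. After step 5 append one further vector $\varphi_n$, where $(\varphi_n)$ is a fixed sequence with dense span in $V$. Then at most $CL^{4/5}$ iterates have distance greater than $\varepsilon$ from the set of global minimizers of $\hat J$. Here $C$ also depends on $(\varphi_n)$.*

## 3. COMPARISON WITH GRADIENT-BASED METHODS

A step of variant A uses one full state solve and one full adjoint solve, exactly as an evaluation of (2.2) does. Consider methods which draw only the gradient from these solves, in the sense that

$$
u_0=0,\qquad u_n\in\operatorname{span}\{\nabla\hat J(u_j):j<n\}.
\tag{3.1}
$$

This is a classical model for lower bounds [14]. It contains steepest descent, momentum methods, conjugate gradients, and BFGS started from a multiple of the identity. For quadratic costs it also covers unpreconditioned Newton–Krylov methods applied to $\hat J$, if each Hessian-vector product counts as a step.

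Let $\mathcal Ab=\lambda b$ with $|b|=1$ and $Q(b,b)=0$. For the heat equation any eigenfunction will do, and for the periodic Navier–Stokes equations any Fourier mode. Choose

$$
m=1,\qquad b_1=z=b,\qquad y_0=0,\qquad f=0,\qquad T=\beta=\mathbf R=1.
$$

Then $y(u)=xb$, where $x=\mathcal Su$ solves $x'+\lambda x=u$, $x(0)=0$. The cost is strictly convex, so Theorem 2.4 applies.

**Proposition 3.1.** *For this problem, every sequence with (3.1) satisfies $\|\nabla\hat J(u_n)\|_U\ge\exp(-Cn\log n)$ for $n\ge2$.*

*Proof.* We have $\nabla\hat J(u)=(I+\mathcal S^*\mathcal S)u-\mathcal S^*1$. By induction,

$$
\nabla\hat J(u_n)=-P(\mathcal S^*\mathcal S)\,\mathcal S^*1
$$

for a polynomial $P$ of degree at most $n$ with $P(-1)=1$.

The operator $\mathcal S\mathcal S^*$ inverts $-x''+\lambda^2x$ under the conditions $x(0)=0$ and $x'(1)+\lambda x(1)=0$. Its eigenfunctions are $\sin\omega_jt$, with eigenvalues $\mu_j=(\lambda^2+\omega_j^2)^{-1}$, where

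$$
\omega_j\cos\omega_j+\lambda\sin\omega_j=0,\qquad(j-\tfrac12)\pi<\omega_j<j\pi.
$$

Since $|\cos\omega_j|=\lambda\sqrt{\mu_j}$ stays away from $1$, we have $\int_0^1\sin\omega_jt\,dt\ge c/j$. The component of $\mathcal S^*1$ along the $j$-th normalized eigenvector of $\mathcal S^*\mathcal S$ therefore has modulus at least $cj^{-2}$.

The numbers $\mu_1,\dots,\mu_{n+1}$ are at least $cn^{-4}$ apart. Lagrange interpolation at these points gives

$$
1=P(-1)\le(n+1)(Cn^4)^n\max_{j\le n+1}|P(\mu_j)|,
$$

and the claim follows. $\square$

Such methods thus need at least $cL/\log L$ steps for large $L$, against $CL^{4/5}$ for variant A. The proposition does not cover problem-specific preconditioners. We do not know whether the exponent $4/5$ is optimal.

## APPENDIX

We begin with a Galerkin estimate. It is essential that it is linear in the projection error and involves neither time derivatives of snapshots nor an inverse inequality on $W$.

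**Lemma A.1.** *Assume (H1) and (H2). Let $\|u\|_U\le\rho$, $\|h\|_U\le1$, $(y,p)=Y(u)$ and $v=y'(u)h$. Then, with $C$ independent of $u$, $h$ and $W$,*

$$
\|y-y_W\|_{L^2(H)}+\|\nabla\hat J(u)-\nabla\hat J_W(u)\|_U\le C\,d((y,p),W),
$$

$$
|\langle\nabla\hat J(u)-\nabla\hat J_W(u),h\rangle_U|\le C\,d((y,v),W).
$$

*Proof.* Put $v_W=y_W'(u)h$. Let $w$ be one of $y,v,p$, with time reversed in the case of $p$. Write $e=e_w=w-w_W$ and $d=d((y,w),W)$. Both $\|w\|_{\mathcal Y}$ and $d$ are bounded. For all $\chi\in W$,

$$
\langle e_t,\chi\rangle_H+\langle e,\chi\rangle_V=\langle N_w,\chi\rangle,\qquad\langle e(0),\chi\rangle_H=0,
\tag{A.1}
$$

where

$$
\begin{aligned}
N_y&=-Q(y+y_W,e_y),\\
N_v&=-2Q(y_W,e_v)-2Q(e_y,v),\\
N_p&=-2Q^*(y_W,e_p)-2Q^*(e_y,p)+\beta e_y .
\end{aligned}
$$

We show that $\|e_w\|_{L^2(H)}\le Cd$, first for $w=y$ and then for $w=v,p$.

*Step 1: a conditional estimate.* Suppose that $\|N_w\|_{V^*}\le\alpha_1+\alpha_2|e|$ with $\alpha_1\in L^1(0,T)$ and $\alpha_2\in L^2(0,T)$. Define $\xi(t)\in W$ by $\langle\xi,\chi\rangle_V=\langle e,\chi\rangle_H$ for all $\chi\in W$. Then $\xi(0)=0$ and

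$$
\langle e,\xi\rangle_V=\langle e,P_We\rangle_H=|e|^2-\langle e,w-P_Ww\rangle_H.
$$

Taking $\chi=\xi$ in (A.1) and using Young's inequality, we obtain

$$
\frac d{dt}\|\xi\|^2+|e|^2\le2|w-P_Ww|^2+2\alpha_2^2\|\xi\|^2+2\alpha_1\|\xi\|.
$$

By Gronwall's lemma, with $C$ depending on $\|\alpha_2\|_{L^2}$,

$$
\|e\|_{L^2(H)}\le C\,(d+\|\alpha_1\|_{L^1}).
\tag{A.2}
$$

*Step 2: the linear projection.* Let $\tilde w\in H^1(W)$ be such that $\tilde e=w-\tilde w$ satisfies (A.1) with right-hand side zero. Step 1 applies to $\tilde e$ and gives $\|\tilde e\|_{L^2(H)}\le Cd$. We claim that

$$
\|\tilde e\|_{\mathcal E}^2\le Cd.
\tag{A.3}
$$

We may assume $d>0$. Extend functions of time evenly and $2T$-periodically, and let a bar denote the average over $(t-d,t+d)$. Then $\|w-\bar w\|_{\mathcal Y}\le C$ and $\|w-\bar w\|_{L^2(H)}\le Cd$. Since $\|x\|^2\le|x|\,|\mathcal Ax|$, also $\|w-\bar w\|^2_{L^2(V)}\le Cd$. The function

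$$
\zeta=w-P_W\bar w=(w-\bar w)+\overline{w-P_Ww}
$$

therefore satisfies

$$
\|\zeta_t\|_{L^2(H)}\le C,\qquad\|\zeta\|_{L^2(H)}\le Cd,\qquad\|\zeta\|_{\mathcal E}^2\le Cd.
$$

For the last bound we used $\|\zeta\|^2_{C(H)}\le C\|\zeta\|_{L^2(H)}\|\zeta\|_{H^1(H)}$.

Test the equation for $\tilde e$ with $\tilde e-\zeta\in W$ and integrate by parts in time. As $\langle\tilde e(0),\zeta(0)\rangle_H=|\tilde e(0)|^2$, we find

$$
\tfrac12|\tilde e(t)|^2+\int_0^t\|\tilde e\|^2\le\langle\tilde e(t),\zeta(t)\rangle_H+\int_0^t\big(\langle\tilde e,\zeta\rangle_V-\langle\tilde e,\zeta_t\rangle_H\big).
$$

This implies (A.3).

*Step 3: the energy error.* The function $\phi=e-\tilde e$ takes values in $W$, vanishes initially, and satisfies

$$
\tfrac12\frac d{dt}|\phi|^2+\|\phi\|^2=\langle N_w,\phi\rangle.
$$

Insert $e_w=\phi+\tilde e$ in $N_w$. The term quadratic in $\phi$ is $-q(\hat y,\phi,\phi)$, with $\hat y=y+y_W$ or $\hat y=2y_W$. By (H1) it is at most $\frac12\|\phi\|^2+C[\hat y]^4|\phi|^2$, and $[\hat y]^4$ is bounded in $L^1(0,T)$. Moreover, (H1) gives

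$$
\int_0^T|q(v_1,v_2,v_3)|\,dt\le C\|v_1\|_{\mathcal E}\|v_2\|_{\mathcal E}\|v_3\|_{\mathcal E}.
$$

Each remaining term contains a factor $\tilde e$ or, for $w=v,p$, a factor $e_y$ which has already been estimated. Its $L^1$ norm is thus at most $C\sqrt d\,\|\phi\|_{\mathcal E}$. Gronwall's lemma yields $\|e_w\|_{\mathcal E}\le C\sqrt d$.

*Step 4: conclusion.* Substitute $y_W=y-e_y$ in $N_w$. By (H1) and (H2), the hypothesis of Step 1 holds with $\alpha_2=C|\mathcal Ay|$ and

$$
\alpha_1=
\begin{cases}
C\|e_y\|^2&\text{for }w=y,\\
C\|e_y\|\,\|e_w\|+C(1+|\mathcal Aw|)\,|e_y|&\text{for }w=v,p.
\end{cases}
$$

For $w=y$, Step 3 gives $\|\alpha_1\|_{L^1}\le Cd$, and (A.2) gives $\|e_y\|_{L^2(H)}\le Cd$. With this bound the same argument applies to $v$ and $p$. The lemma now follows from

$$
\nabla\hat J(u)-\nabla\hat J_W(u)=\mathcal B^*e_p
$$

and

$$
\langle\nabla\hat J(u)-\nabla\hat J_W(u),h\rangle_U=\beta\int_0^T\big(\langle e_y,v\rangle_H+\langle y_W-z,e_v\rangle_H\big)dt.\qquad\square
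$$

By (2.3) the controls $u_n$ have norm at most $\rho$. Hence $g_n$ is bounded in $U$, and $S_n$ is bounded in $\mathcal Y^2$, where we take $\tau\le1$. For variant A, Lemma A.1 and (2.3) give

$$
\|g_n\|_U\le C_0d_n.
\tag{A.4}
$$

For variant B put $h_n=-g_n/\|g_n\|_U$, or $h_n=0$ if $g_n=0$. Taylor's formula gives

$$
\big\|S_n-(y(u_n),y'(u_n)h_n)\big\|_{\mathcal Y^2}\le C\tau\|g_n\|_U.
\tag{A.5}
$$

By (2.3) and the second estimate of the lemma, $\frac12\|g_n\|_U\le C(d_n+\tau\|g_n\|_U)$. We fix $\tau_0\le1$ so small that (A.4) follows for all $\tau\le\tau_0$.

Next we introduce coordinates near a stationary point.

**Lemma A.2.** *Assume (H1) and (H2), and let $\nabla\hat J(u^*)=0$. There are $\mu>0$ and a finite dimensional space $\mathcal P\subset U$ of polynomials, with orthogonal projection $\Pi$, such that*

$$
\Phi(u)=\nabla\hat J(u)+\mu\Pi u
$$

*is an analytic diffeomorphism from a neighborhood of $u^*$ onto a ball around $a^*=\mu\Pi u^*$. Write $u_a=\Phi^{-1}(a)$ for $a\in\mathcal P$ near $a^*$. For $u$ near $u^*$, with $a=\mu\Pi u$ and $g=\nabla\hat J(u)$,*

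$$
u=\Phi^{-1}(a+g),\qquad\|u-u_a\|_U\le C\|g\|_U.
\tag{A.6}
$$

*If $u^*$ is an isolated stationary point, there is $\nu\in(0,1]$ such that, in addition,*

$$
\|a-a^*\|_U+\|u-u^*\|_U\le C\|g\|_U^\nu.
\tag{A.7}
$$

*Proof.* The Hessian at $u^*$ is $\mathbf R+\mathcal C$ with $\mathcal C=\mathcal B^*p'(u^*)$. The operator $\mathcal C$ is selfadjoint, and it is compact because it maps $U$ boundedly into $H^1(\mathbb R^m)$. Let $\mathcal P$ consist of all polynomials up to a degree so large that $\|\mathcal C-\Pi\mathcal C\Pi\|$ is less than the smallest eigenvalue of $\mathbf R$. For $\mu>\|\mathcal C\|$ the operator $\Phi'(u^*)$ is then coercive. The inverse function theorem gives the first assertion and (A.6).

The analytic map $\Gamma(a)=\nabla\hat J(u_a)=a-\mu\Pi u_a$ acts in the finite dimensional space $\mathcal P$. If $u^*$ is isolated, then $a^*$ is an isolated zero of $\Gamma$. Łojasiewicz's inequality [5, Section 6] states that near an isolated zero $a^*$ of a real analytic map $\Gamma$ between finite dimensional spaces, $\|a-a^*\|\le C\|\Gamma(a)\|^\nu$ for some $\nu\in(0,1]$. By (A.6) we have $\|\Gamma(a)\|_U\le C\|g\|_U$, and (A.7) follows. $\square$

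**Lemma A.3.** *Assume also (H3). There is a neighborhood $\mathcal O$ of $a^*$ in $\mathcal P$ such that the following holds whenever $\Lambda=\log(1/\delta)\ge1$.*

*(i) For each $a\in\mathcal O$ there is $E\subset V$ with $\dim E\le C\Lambda^2$ and $d(Y(u_a),E)\le\delta$.*

*(ii) For each $a\in\mathcal O$ there is $E\subset V$ with $\dim E\le C\Lambda^4$ and $d(Y'(u_a)h,E)\le\delta\|h\|_U$ for all $h\in U$.*

*(iii) There is a single space of dimension at most $C\Lambda^{4+\dim\mathcal P}$ for which both approximation estimates hold for all $a\in\mathcal O$.*

*Proof. Step 1: complex changes of time.* Complexify all spaces and multilinear maps. Let $\sigma$ range over the Banach space of complex Lipschitz functions on $[0,T]$ that vanish on $\Sigma_0=\{T_0,\dots,T_r\}$, normed by $\|\sigma'\|_\infty$. Put $\gamma(t)=t+\sigma(t)$ and consider

$$
\begin{aligned}
\tilde y_t+\gamma'\big(\mathcal A\tilde y+Q(\tilde y,\tilde y)-f\circ\gamma-\mathcal B\tilde u\big)&=0,&\tilde y(0)&=y_0,\\
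-\tilde p_t+\gamma'\big(\mathcal A\tilde p+2Q^*(\tilde y,\tilde p)-\beta(\tilde y-z\circ\gamma)\big)&=0,&\tilde p(T)&=0.
\end{aligned}
$$

On each subinterval, $f\circ\gamma$ and $z\circ\gamma$ are defined through the extensions in (H3). For small $\sigma$ the left-hand sides are holomorphic in $(\sigma,\tilde u,\tilde y,\tilde p)$, with values in $L^2(H)$. Their derivative with respect to $(\tilde y,\tilde p)\in\mathcal Y^2$ at $(0,u^*,Y(u^*))$, together with the end conditions, is triangular and invertible. The implicit function theorem gives a locally unique holomorphic solution $\tilde Y(\sigma,\tilde u)=(\tilde y,\tilde p)$.

Let $(\pi_i)$ be a real orthonormal basis of $\mathcal P$ and consider further

$$
\mathbf R\tilde u+\mathcal B^*\tilde p(\sigma,\tilde u)+\mu\sum_i\Big(\int_0^T\tilde u^{\top}(\pi_i\circ\gamma)\,\gamma'\,dt\Big)\pi_i\circ\gamma=a\circ\gamma.
$$

The derivative with respect to $\tilde u$ at the base point is $\Phi'(u^*)$. Hence there is a locally unique holomorphic solution $\tilde u(\sigma,a)$.

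For small real $\sigma$, the map $\gamma$ is a bi-Lipschitz bijection of each $[T_{i-1},T_i]$. Composition with $\gamma$ is uniformly bounded on $U$ and on $\mathcal Y$. By density of smooth functions it tends strongly to the identity as $\sigma\to0$. The chain rule and local uniqueness therefore give, for real arguments near the base point,

$$
\tilde Y(\sigma,u\circ\gamma)=Y(u)\circ\gamma,\qquad\tilde u(\sigma,a)=u_a\circ\gamma.
$$

Define $\mathbf Y(\sigma,a)=\tilde Y(\sigma,\tilde u(\sigma,a))$ and $\mathbf D(\sigma,a)=\partial_{\tilde u}\tilde Y(\sigma,\tilde u(\sigma,a))$. Differentiating the first identity in $u$, we obtain for real $\sigma$ and $a$

$$
\mathbf Y(\sigma,a)=Y(u_a)\circ\gamma,\qquad\mathbf D(\sigma,a)(h\circ\gamma)=(Y'(u_a)h)\circ\gamma.
\tag{A.8}
$$

Fix $c\in(0,1/12)$ such that $\mathbf Y$ and $\mathbf D$ are holomorphic and bounded, and satisfy (A.8), whenever $\|\sigma'\|_\infty<6c$ and all coordinates of $a-a^*$ have modulus below $3c$. Let $\mathcal O$ consist of the real $a$ for which these moduli are below $c$.

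*Step 2: proof of (i).* We use two elementary facts, for small $\omega>0$.

First, let a function with values in the complexification of $V^2$ be bounded and holomorphic on a polydisc of radius $3c$ in $\mathbb C^j$, and real for real arguments. Truncation of its Taylor series shows that its values at real points of the concentric polydisc of radius $c$ lie within $C\omega$ of $E^2$, for a space $E\subset V$ of dimension at most $C\log^j(1/\omega)$.

Second, let $\Sigma$ be $\Sigma_0$ with at most one point of $[0,T]$ added. A geometric mesh provides a set $\mathcal T(\Sigma)\subset[0,T]\setminus\Sigma$ of at most $C\log(1/\omega)$ points such that, for $t\in[0,T]$,

$$
\operatorname{dist}(t,\Sigma)\ge\frac\omega2\quad\Longrightarrow\quad|t-t_0|\le\frac c2\operatorname{dist}(t_0,\Sigma)\ \text{ for some }t_0\in\mathcal T(\Sigma).
\tag{A.9}
$$

Let $\sigma_{\Sigma,t_0}$ be the piecewise linear function with nodes $\Sigma\cup\{t_0\}$ which vanishes on $\Sigma$ and equals $\operatorname{dist}(t_0,\Sigma)$ at $t_0$. Its slopes have modulus at most one.

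For $t_0\in\mathcal T(\Sigma_0)$, the function $\zeta\mapsto\mathbf Y(\zeta\sigma_{\Sigma_0,t_0},a)(t_0)$ is holomorphic and uniformly bounded for $|\zeta|<3c$, because $\mathcal Y\subset C(V)$. For real $\zeta$ it equals $Y(u_a)(t_0+\zeta\operatorname{dist}(t_0,\Sigma_0))$.

The two facts yield a space of dimension at most $C\log^2(1/\omega)$ which approximates $Y(u_a)(t)$ within $C\omega$, except on a set of times of measure at most $C\omega$. On that set $Y(u_a)$ is bounded in $V^2$. The error in $\mathcal X$ is thus at most $C\sqrt\omega$, which proves (i).

*Step 3: step responses.* Let $h_s$ be the indicator function of $(s,T)$ times one of the $m$ coordinate vectors, and put $G_s=Y'(u_a)h_s$. Let

$$
s_0\in\mathcal T(\Sigma_0),\qquad\Sigma_1=\Sigma_0\cup\{s_0\},\qquad t_0\in\mathcal T(\Sigma_1),\qquad\sigma=\zeta_1\sigma_{\Sigma_0,s_0}+\zeta_2\sigma_{\Sigma_1,t_0}.
$$

The function $(\zeta_1,\zeta_2)\mapsto(\mathbf D(\sigma,a)h_{s_0})(t_0)$ is holomorphic and uniformly bounded for $|\zeta_1|,|\zeta_2|<3c$. For real arguments $h_{\gamma(s_0)}\circ\gamma=h_{s_0}$, so by (A.8) its value is $G_{\gamma(s_0)}(\gamma(t_0))$.

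We check that these $O(\log^2(1/\omega))$ parametrizations, with $|\zeta_i|\le c$, cover all pairs $(s,t)$ with

$$
\operatorname{dist}(s,\Sigma_0)\ge\omega,\qquad\operatorname{dist}(t,\Sigma_0\cup\{s\})\ge\omega.
$$

By (A.9), choose $s_0$ and $\zeta_1$ such that $\gamma_1=\mathrm{id}+\zeta_1\sigma_{\Sigma_0,s_0}$ maps $s_0$ to $s$. The slopes of $\gamma_1$ lie in $[\frac12,2]$, so $\gamma_1^{-1}(t)$ has distance at least $\omega/2$ from $\Sigma_1$. By (A.9) again, there is $t_0\in\mathcal T(\Sigma_1)$ with $|t-\gamma_1(t_0)|\le c\operatorname{dist}(t_0,\Sigma_1)$. A suitable $\zeta_2\in[-c,c]$ now gives $\gamma(t_0)=t$, while $\gamma(s_0)=s$ is unchanged.

As in Step 2, we obtain a space $E$ with

$$
\dim E\le C\log^4(1/\omega),\qquad d(G_s,E)\le C\sqrt\omega
\tag{A.10}
$$

whenever $\operatorname{dist}(s,\Sigma_0)\ge\omega$. Since $\|h_s-h_{s'}\|_U=|s-s'|^{1/2}$, this extends to all $s\in[0,T]$.

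*Step 4: general directions.* Let $h_\Delta$ be the piecewise constant projection of $h$ on a uniform mesh of width $\Delta$. It is a combination of step functions $h_s$ whose coefficients have absolute sum at most $C\Delta^{-1}\|h\|_U$.

Put $(y,p)=Y(u_a)$ and $(v,w)=Y'(u_a)(h-h_\Delta)$. Let $\xi\in\mathcal Y$ solve (2.1) with right-hand side $v$. Then $\|\mathcal B^*\xi\|_{H^1(\mathbb R^m)}\le C\|v\|_{L^2(H)}$, and

$$
\|v\|^2_{L^2(H)}=\langle h-h_\Delta,\mathcal B^*\xi\rangle_U=\langle h,\mathcal B^*\xi-(\mathcal B^*\xi)_\Delta\rangle_U\le C\Delta\|h\|_U\|v\|_{L^2(H)}.
$$

Together with $\|v\|_{\mathcal Y}\le C\|h\|_U$, this gives $\|v\|_{L^2(V)}\le C\sqrt\Delta\,\|h\|_U$.

The function $w$ solves (2.1) with right-hand side $\beta v-2Q^*(v,p)$. By (H2), the norm of this term in $L^1(H)$ is at most $C\|v\|_{L^2(V)}$. The energy estimate yields $\|w\|_{L^2(V)}\le C\sqrt\Delta\,\|h\|_U$. In view of (A.10),

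$$
d(Y'(u_a)h,E)\le C\big(\sqrt\Delta+\sqrt\omega/\Delta\big)\|h\|_U.
$$

Taking $\Delta$ of order $\omega^{1/3}$ and $\omega$ a small multiple of $\delta^6$ proves (ii). For (iii), include the coordinates of $a-a^*$ among the variables of the Taylor expansions in Steps 2 and 3. $\square$

By (2.2), $u=\mathbf R^{-1}(\nabla\hat J(u)-\mathcal B^*p(u))$, and $\mathcal B^*p(u)$ is bounded in $H^1(\mathbb R^m)$ for $\|u\|_U\le\rho$. Every sequence in this ball whose gradients tend to zero therefore has a subsequence converging to a stationary point. In particular, the stationary points in the ball form a compact set.

We cover this set by finitely many open neighborhoods as in Lemma A.2, so small that $\mu\Pi u\in\mathcal O$ on each, and call them *charts*. By (A.4) there is $d_*>0$ such that $u_n$ lies in a chart whenever $d_n\le d_*$. We then write $a_n=\mu\Pi u_n$.

*Proof of Theorem 2.3.* We split $S_n=\bar S_n+R_n$. If $d_n>d_*$, put $\bar S_n=0$. Otherwise put

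$$
\bar S_n=Y(u_{a_n})\ \text{ in variant A},\qquad\bar S_n=\big(y(u_{a_n}),\,y'(u_{a_n})h_n\big)\ \text{ in variant B},
$$

with $h_n$ as in (A.5). By the boundedness of $S_n$ and by (A.4)–(A.6), we have $\|R_n\|_{\mathcal Y^2}\le Cd_n$ in all cases. Since $\mathcal Y^2$ embeds compactly into $\mathcal X$, there is a fixed finite dimensional space $E_0\subset V$ with $d(R_n,E_0)\le d_n/20$ for all $n$.

Consider the indices with $\|g_n\|_U>\varepsilon$. They satisfy $d_n>\varepsilon/C_0$. Let $\kappa_0$ be the largest value of $\dim\mathcal P$ among the charts. Lemma A.3(iii), applied in each chart, provides a space $E_1$ of dimension at most $CL^{4+\kappa_0}$ with $d(\bar S_n,E_1)\le\varepsilon/(20C_0)$. For $E=E_0+E_1$ and the indices under consideration, we thus have

$$
d(S_n,E)\le d_n/10.
\tag{A.11}
$$

Apply Proposition 2.1 to $Z_n=S_n/d_n$, with $\eta=1/10$, $\theta=1/2$ and $K=C/\varepsilon$. It shows that there are at most $CL^{5+\kappa_0}$ such indices.

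By (A.11), the space $(I-P_{W_n})E$ approximates $S_n-P_{W_n}S_n$ within $d_n/10$. By the optimality of POD, step 5 appends at most $\dim E$ modes. The theorem follows with $\kappa=9+2\kappa_0$. $\square$

*Proof of Theorem 2.4.* Let $\Lambda_0$ be a large constant with $e^{-\Lambda_0}\le d_*$.

*Steps with $d_n>e^{-\Lambda_0}$.* All $S_n$ lie in a fixed compact subset of $\mathcal X$. Hence (A.11) holds for these steps with a fixed space $E$. As $\theta_n\le1/2$, Proposition 2.1 bounds their number by a constant. The tolerances $\theta_nd_n$ are bounded below, so each of these steps appends a bounded number of modes.

*The number of the remaining steps.* Fix $\Lambda\ge\Lambda_0$ and a chart with center $u^*$. Let $I_\Lambda$ be the set of $n$ for which $u_n$ lies in this chart and

$$
e^{-2\Lambda}<d_n\le e^{-\Lambda}.
$$

Put $\Psi=Y\circ\Phi^{-1}$. By (A.4) and (A.6),

$$
S_n=\Psi(a_n+g_n)=Y(u_{a_n})+Y'(u_{a_n})\Phi'(u_{a_n})^{-1}g_n+O(d_n^2)
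\tag{A.12}
$$

in $\mathcal X$. By (A.7), $\|a_n-a^*\|_U\le Ce^{-\nu\Lambda}$.

Let $\Psi_0$ be the Taylor polynomial at $a^*$ of the restriction of $\Psi$ to $\mathcal P$, of a fixed degree at least $3/\nu$. Then

$$
\|Y(u_{a_n})-\Psi_0(a_n)\|_{\mathcal X}\le Ce^{-3\Lambda}\le Ce^{-\Lambda}d_n.
$$

The values of $\Psi_0$ lie in a subspace $\mathcal F\subset\mathcal X$ whose dimension $D\ge1$ does not depend on $\Lambda$. We can therefore write $S_n/d_n=F_n+G_n$, where

$$
F_n=\frac{\Psi_0(a_n)}{d_n}\in\mathcal F,\qquad G_n=Y'(u^*)\Phi'(u^*)^{-1}\frac{g_n}{d_n}+O(e^{-\nu\Lambda}).
$$

Here $\|F_n\|_{\mathcal X}\le M:=Ce^{2\Lambda}$, and $g_n/d_n$ is bounded by (A.4).

Choose $\delta=\exp(-\Lambda^{1/5})$. If $\Lambda_0$ is large enough, then $\delta\le(24D)^{-6}$ and $\|G_n\|_{\mathcal X}\le1/\delta$, and the remainder in $G_n$ has norm at most $\delta/2$. Lemma A.3(ii) with $a=a^*$ then gives a space $E$ with

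$$
\dim E\le C\Lambda^{4/5},\qquad d(G_n,E)\le\delta\quad\text{for all }n\in I_\Lambda.
$$

By (2.4), also $d(S_n/d_n,W_{n+1})\le e^{-\sqrt\Lambda}\le\delta$. Proposition 2.2 yields

$$
\#I_\Lambda\le C\Lambda^{4/5}+2D\Big(1+\frac{2\Lambda+C}{\Lambda^{1/5}}\Big)\le C\Lambda^{4/5}.
$$

Since $\|g_n\|_U>\varepsilon$ implies $d_n>\varepsilon/C_0$, it suffices to sum over the charts and over $\Lambda=2^j\Lambda_0\le\log(C_0/\varepsilon)$. The sum is geometric and at most $CL^{4/5}$.

*The number of modes.* Let $\Lambda=\log(1/d_n)\ge\Lambda_0$, so that $\theta_n=\frac12e^{-\sqrt\Lambda}$. We approximate each term of (A.12) within $\theta_nd_n/3$. By Lemma A.3(i), the first term requires dimension at most $C\Lambda^2$. By Lemma A.3(ii) and (A.4), the second requires dimension at most $C\log^4(C/\theta_n)\le C\Lambda^2$. The third is itself smaller than $\theta_nd_n/3$ if $\Lambda_0$ is large.

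As before, the optimality of POD shows that step 5 appends at most $C\Lambda^2$ modes. This is at most $CL^2$ when $\|g_n\|_U>\varepsilon$. The remaining assertions follow by considering the first index with $\|g_n\|_U\le\varepsilon$. $\square$

*Proof of Corollary 2.5.* The count in the preceding proof used only that the spaces are nested and that $d(S_n,W_{n+1})\le\theta_nd_n$. It is therefore unaffected by the additional vectors.

The set $\{Y(u):\|u\|_U\le\rho\}$ is relatively compact in $\mathcal X$, and $W_n$ contains $\varphi_0,\dots,\varphi_{n-1}$. By Lemma A.1, $\hat J_{W_n}\to\hat J$ uniformly on this ball, with a bound that depends only on (P) and $(\varphi_n)$. Hence $\hat J(u_n)\to\inf\hat J$.

The stationary points in the ball are isolated and form a compact set, so there are finitely many. By (A.7), if $\|g_n\|_U$ is small, then $u_n$ lies within $C\|g_n\|_U^\nu$ of one of them. Since $\hat J$ is Lipschitz on the ball, there are $n_0$ and $\varepsilon_0>0$ such that this point is a global minimizer whenever $n\ge n_0$ and $\|g_n\|_U\le\varepsilon_0$.

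An iterate at distance greater than $\varepsilon$ from the global minimizers thus satisfies $n<n_0$ or $\|g_n\|_U>\min\{\varepsilon_0,(\varepsilon/C)^{1/\nu}\}$. The count of Theorem 2.4 completes the proof. $\square$
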